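# Sparse Parity Hashing by Symmetry

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hashing-based algorithms for counting and discrete integration need random parity constraints that are sparse, yet split every large set evenly. Asteris and Dimakis proved that $\Theta(n)$ independent parities of logarithmic expected degree on $n$ variables form an Average Universal (AU) hash family. Their proof estimates the average distance distribution of the code over several ranges of weights.**

We give a short, self-contained proof. The excess collision probability is bounded by a double sum that is symmetric in two binary vectors, so each term can be charged to the heavier of the two. One weight threshold then suffices, and no numerical estimates are needed. The same argument lowers the required density by a constant factor and improves the universality parameter for $m$ parities from $2/2^m$ to $(1+o(1))/2^m$.

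## I. Introduction

The size of a set $S\subseteq\{0,1\}^n$, or more generally a partition function, can be approximated by adding random parity constraints and querying an optimization oracle [1]. Solvers handle short parities much better than long ones. Ermon *et al.* [2] therefore introduced Average Universal hashing, a relaxation of pairwise independence that sparse parities can satisfy.

Asteris and Dimakis [3, Thm. 2] proved the following, where $H^{-1}$ is the inverse of the binary entropy function on $[0,1/2]$. Let each of $m=\alpha n$ parities contain each variable independently with probability
$$p=\frac{2}{H^{-1}(\alpha)}\cdot\frac{\log_2 n}{n}.$$
Then, for large $n$, the resulting family is $(\epsilon,2^m)$-AU for every $\epsilon>2/2^m$. Their proof uses a packing argument, locates two critical weights, and bounds the weight enumerator separately on three intervals. It is supported by a series of lemmas on entropy and binomial coefficients.

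Independently, Zhao *et al.* [4] obtained a similar result, also from a packing bound. Meel and Akshay [5] later proved stronger variance bounds for a related ensemble, using isoperimetric inequalities and a case analysis over weights.

The argument closest to ours is the earlier one of Bogdanov and Guo [6, Sec. 2] on sparse extractors. They expand the collision probability by the binomial theorem and divide the terms into three ranges, one of which is treated with Hölder's inequality. Their bound has a term $K\cdot 2^m/|S|$ with a large constant $K$, so as stated it does not give the theorem above. We take two steps from their proof: the binomial expansion, and the idea of bounding a sum over a set by the sum over the whole cube.

**Our Contributions** We prove the theorem of [3] through a symmetry that these arguments do not use. After the expansion, each term is indexed by a nonzero combination $\mathbf u$ of the parities and a nonzero difference $\mathbf v$ from a fixed point of $S$. The term depends only on the product of their weights, and *both vectors range over sets of the same size*, $2^m-1$. If we forget everything about the two sets except their size, we may assume that $\mathbf u$ is the lighter vector. Differences of small weight, which cause the case analysis in [3], then have only light partners and are easy to handle.

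The proof also gives a stronger statement. The density can be divided by any constant smaller than $4/\ln 2\approx 5.77$, and $\epsilon$ can be as small as $(1+\delta)/2^m$ for any fixed $\delta>0$.

## II. Preliminaries

**Def. 1** (Average Universal Hashing [2]). *A distribution over functions $h:\mathbb F_2^n\to\mathbb F_2^m$ is an $(\epsilon,q)$-AU family if it satisfies:*

1) *(Uniformity) For each $\mathbf x$, the value $h(\mathbf x)$ is uniform on $\mathbb F_2^m$.*
2) *(Universality) For each $S\subseteq\mathbb F_2^n$ of size $q$ and all $\mathbf y,\mathbf y'\in\mathbb F_2^m$,*
$$\sum_{\substack{\mathbf x,\mathbf x'\in S\\ \mathbf x\ne\mathbf x'}}\mathbb P\big(h(\mathbf x)=\mathbf y,\ h(\mathbf x')=\mathbf y'\big)\le q(q-1)\frac{\epsilon}{2^m}.$$

We write $\mathcal H_{(p)}$ for the family $h(\mathbf x)=\mathbf A\mathbf x+\mathbf b$, where $\mathbf A\in\mathbb F_2^{m\times n}$ has i.i.d. $\mathrm{Bern}(p)$ entries and $\mathbf b\in\mathbb F_2^m$ is uniform and independent of $\mathbf A$.

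Let $|\mathbf v|$ denote the Hamming weight of $\mathbf v$, and let $H$ be the binary entropy in bits, which is strictly increasing on $[0,1/2]$. We use two standard facts. The first is the binomial theorem: for $t\ge0$,
$$\sum_{\mathbf z\in\mathbb F_2^n}t^{|\mathbf z|}=(1+t)^n\le e^{nt}.\tag{1}$$
The second is the volume bound: for $0<\gamma\le 1/2$,
$$\#\{\mathbf v\in\mathbb F_2^n:\ |\mathbf v|\le\gamma n\}\le 2^{nH(\gamma)}.\tag{2}$$
It holds because $n$ independent $\mathrm{Bern}(\gamma)$ bits equal each such $\mathbf v$ with probability at least $2^{-nH(\gamma)}$.

## III. A Symmetric Sum and Hashing

Let $1\le m\le n$, $q=2^m$ and $0<p\le1/2$, and take any $\rho\in(0,1)$ with $\rho\ge1-2p$. For $U,V\subseteq\mathbb F_2^n$, define
$$\Phi(U,V)\triangleq\sum_{\mathbf u\in U}\sum_{\mathbf v\in V}\rho^{|\mathbf u||\mathbf v|}.$$
The shift $\mathbf b$ gives Uniformity of $\mathcal H_{(p)}$. We show that a bound on $\Phi$ gives Universality.

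A row $\mathbf a$ of $\mathbf A$ has independent entries, so $\mathbb E(-1)^{\mathbf a\cdot\mathbf v}=(1-2p)^{|\mathbf v|}$ for every $\mathbf v$ (cf. [7]). Hence $\mathbf a\cdot\mathbf v$ takes each of its two values with probability at most $(1+\rho^{|\mathbf v|})/2$.

Now let $\mathbf v=\mathbf x+\mathbf x'$. We have $h(\mathbf x)=\mathbf y$ and $h(\mathbf x')=\mathbf y'$ exactly when $\mathbf A\mathbf v=\mathbf y+\mathbf y'$ and $\mathbf b=\mathbf y+\mathbf A\mathbf x$. Since $\mathbf b$ and the $m$ rows are independent,
$$\mathbb P\big(h(\mathbf x)=\mathbf y,\ h(\mathbf x')=\mathbf y'\big)\le\frac{(1+\rho^{|\mathbf v|})^m}{q^2}=\frac1{q^2}\Big(1+\sum_{\mathbf u\in U}\rho^{|\mathbf u||\mathbf v|}\Big).\tag{3}$$
Here $U$ is the set of the $q-1$ nonzero vectors of $\mathbb F_2^n$ supported on the first $m$ coordinates, and the equality is the binomial theorem.

Given a set $S$ of size $q$ and $\mathbf x\in S$, the set $V_{\mathbf x}=\{\mathbf x+\mathbf x':\mathbf x'\in S,\ \mathbf x'\neq\mathbf x\}$ also consists of $q-1$ nonzero vectors. By (3), the sum in Def. 1 is at most
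$$\frac1{q^2}\sum_{\mathbf x\in S}\big(q-1+\Phi(U,V_{\mathbf x})\big).$$
This proves the following criterion.

**Theorem 1.** *Let $\delta>0$. Suppose that $\Phi(U,V)\le\delta(q-1)$ for all sets $U,V\subseteq\mathbb F_2^n\setminus\{\mathbf 0\}$ of size $q-1$. Then $\mathcal H_{(p)}$ is $(\epsilon,2^m)$-AU for every $\epsilon\ge(1+\delta)/2^m$.*

## IV. Universality at Logarithmic Degree

**Theorem 2.** *Fix $\alpha\in(0,1)$, $c>\frac1{2H^{-1}(\alpha)}$ and $\delta>0$. There is an $N_0=N_0(\alpha,c,\delta)$ such that, if $n\ge N_0$, $m=\alpha n$ and*
$$\frac{c\ln n}{n}\le p\le\frac12,$$
*then $\mathcal H_{(p)}$ is $(\epsilon,2^{\alpha n})$-AU for every $\epsilon\ge(1+\delta)/2^m$.*

Taking $\delta=1$ and $c=\frac{2}{H^{-1}(\alpha)\ln2}$ gives [3, Thm. 2], whose density equals $c\ln n/n$ and is below $1/2$ for large $n$.

For the proof, set
$$\lambda=2c\ln n,\qquad \rho=e^{-\lambda/n},$$
so that $1-2p\le e^{-2p}\le\rho$. By Theorem 1, it is enough to prove the next lemma. All $o(\cdot)$ terms are as $n\to\infty$ with $\alpha$ and $c$ fixed.

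**Lemma IV.1.** *Uniformly over all sets $U,V\subseteq\mathbb F_2^n\setminus\{\mathbf 0\}$ of size at most $q=2^{\alpha n}$, we have $\Phi(U,V)=o(q)$.*

*Proof.* Charge each term of $\Phi(U,V)$ to the heavier of its two vectors, breaking ties arbitrarily. This gives
$$\Phi(U,V)\le\sum_{\mathbf u\in U}g(\mathbf u)+\sum_{\mathbf v\in V}g(\mathbf v),\qquad\text{where}\quad g(\mathbf v)\triangleq\sum_{\substack{\mathbf z\in\mathbb F_2^n\\ 1\le|\mathbf z|\le|\mathbf v|}}\rho^{|\mathbf z||\mathbf v|}.$$
The hypotheses on $U$ and $V$ are the same, so we need only bound the sum over $V$. Fix $\gamma$ with $\frac1{2c}<\gamma<H^{-1}(\alpha)$. Then $2c\gamma>1$ and $H(\gamma)<\alpha$.

*Heavy vectors:* $|\mathbf v|>\gamma n$. Extend the sum defining $g(\mathbf v)$ to all $\mathbf z\ne\mathbf 0$ and apply (1):
$$g(\mathbf v)\le\exp(n\rho^{\gamma n})-1=\exp\big(n^{1-2c\gamma}\big)-1=o(1).$$

*Light vectors:* $|\mathbf v|\le\gamma n$. Every term of $g(\mathbf v)$ satisfies $|\mathbf z||\mathbf v|\ge|\mathbf z|^2\ge2s|\mathbf z|-s^2$ for any real $s$. Take $s=n\lambda^{-2/3}$ and apply (1) again. Since $\lambda\to\infty$,
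$$g(\mathbf v)\le\rho^{-s^2}\exp(n\rho^{2s})=\exp\Big(n\lambda^{-1/3}+ne^{-2\lambda^{1/3}}\Big)=2^{o(n)}.$$

The set $V$ contains at most $q$ heavy vectors and, by (2), at most $2^{nH(\gamma)}$ light ones. Because $H(\gamma)<\alpha$,
$$\sum_{\mathbf v\in V}g(\mathbf v)\le q\cdot o(1)+2^{nH(\gamma)+o(n)}=o(q).\qquad\square$$

Thus $\Phi(U,V)\le\delta(q-1)$ for all large $n$, and Theorem 2 follows from Theorem 1.

## References

[1] S. Ermon, C. P. Gomes, A. Sabharwal, and B. Selman, "Taming the curse of dimensionality: Discrete integration by hashing and optimization," in *Proc. 30th International Conference on Machine Learning*, pp. 334–342, 2013.

[2] S. Ermon, C. P. Gomes, A. Sabharwal, and B. Selman, "Low-density parity constraints for hashing-based discrete integration," in *Proc. 31st International Conference on Machine Learning*, pp. 271–279, 2014.

[3] M. Asteris and A. G. Dimakis, "LDPC codes for discrete integration," technical report, The University of Texas at Austin, 2016.

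[4] S. Zhao, S. Chaturapruek, A. Sabharwal, and S. Ermon, "Closing the gap between short and long XORs for model counting," in *Proc. 30th AAAI Conference on Artificial Intelligence*, 2016. arXiv:1512.08863.

[5] K. S. Meel and S. Akshay, "Sparse hashing for scalable approximate model counting: Theory and practice," in *Proc. 35th ACM/IEEE Symposium on Logic in Computer Science*, 2020. arXiv:2004.14692.

[6] A. Bogdanov and S. Guo, "Sparse extractor families for all the entropy," in *Proc. 4th Innovations in Theoretical Computer Science Conference*, 2013. arXiv:1207.6260.

[7] R. G. Gallager, "Low-density parity-check codes," *IRE Transactions on Information Theory*, vol. 8, no. 1, pp. 21–28, 1962.
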